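# Sparseness of the L1-SVM over Denjoy–Carleman Classes of Kernels—A Sharp Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart proved that the fraction of support vectors of the L1-SVM tends to twice the Bayes risk if the kernel is universal and analytic, the distribution is suitably regular, and the regularization parameter $\lambda_n$ tends to 0 "sufficiently slowly". We determine how far smoothness and regularization can be relaxed together. Consider a Denjoy–Carleman class on a ball of $\mathbb R^d$ whose derivative bounds $M_j$ make $M_j/j!$ log-convex, and let $\lambda_n\to0$. The limit law holds for all universal kernels of the class, and all distributions with a density and two non-vanishing classes, if and only if
$$\sum_{\log(1/\lambda_n)<j\le n^{1/d}}M_{j-1}/M_j\to\infty .$$
For the class of analytic kernels this means $\log(1/\lambda_n)=o(n^{1/d})$. When the condition fails, we construct kernels of the class whose fraction of support vectors is arbitrarily close to 1 along a subsequence, for a distribution with arbitrarily small Bayes risk.

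## 1 Introduction

Let $T=((x_1,y_1),\dots,(x_n,y_n))$ be a sample with inputs in $X$ and labels in $\{-1,1\}$, and let $H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $X$. The L1-SVM computes a minimizer $(f_{T,\lambda},b_{T,\lambda})\in H\times\mathbb R$ of
$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL\big(y_i(f(x_i)+b)\big),\qquad L(t):=\max\{0,1-t\}.\tag{1}$$
Replacing $L$ by $L^2$ gives the L2-SVM. The solution has the form
$$f_{T,\lambda}=\frac1{2\lambda}\sum_{i=1}^ny_i\alpha_i\,k(x_i,\cdot),\tag{2}$$
and the cost of evaluating it is governed by the number $\#SV(f_{T,\lambda})$ of support vectors, the samples with $\alpha_i\ne0$.

The main upper bound of [1] identifies the limit of $\#SV(f_{T,\lambda_n})/n$ for the L1-SVM. It requires an analytic kernel and an unspecified slow decay of $\lambda_n$. The matching lower bound needs only a continuous kernel and an explicit rate, so one may suspect that both requirements are artifacts of the proof. We show that they are two parts of a single condition, and that this condition is sharp over smoothness classes of kernels.

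Section 2 fixes the notation and reviews earlier work. Section 3 states and discusses the results, which are proved in Section 4.

## 2 Notation and known results

Throughout, $X$ is the closed unit ball of $\mathbb R^d$, the coordinates of $x$ are $x^{(1)},\dots,x^{(d)}$, and $T$ is drawn i.i.d. from a distribution $P$. We write $f_P$ for a Bayes decision function and $\mathcal R_P$ for the Bayes risk. The expected and empirical hinge risks are $\mathcal R_{L,P}$ and $\mathcal R_{L,T}$. The infimum of $\mathcal R_{L,P}$ over all measurable functions is $2\mathcal R_P$. Its infimum over $H+\mathbb R$ is denoted by $\mathcal R_{L,P,H}$. The two agree if $k$ is *universal*, that is, if $H$ is dense in $C(X)$.

We call $P$ *regular* if $P_X$ has a Lebesgue density and both classes $\{x:P(\pm1|x)>1/2\}$ have positive probability. A *regularization sequence* is a sequence $\lambda_n\in(0,1)$ with $\lambda_n\to0$.

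In the variables $\beta_i:=ny_i\alpha_i$, the dual of (1) is to minimize
$$W(\beta):=\frac1{4\lambda n^2}\sum_{i,j}\beta_i\beta_jk(x_i,x_j)-\frac1n\sum_iy_i\beta_i\tag{3}$$
over the *feasible* vectors, those with $0\le y_i\beta_i\le1$ and $\sum_i\beta_i=0$. We count support vectors in any solution of (3). For a universal kernel and distinct inputs the representation (2) is unique. With $g:=f_{T,\lambda}+b_{T,\lambda}$, the optimality conditions give
$$\alpha_i>0\ \Rightarrow\ y_ig(x_i)\le1,\qquad \alpha_i<1/n\ \Rightarrow\ y_ig(x_i)\ge1,\tag{4}$$
$$\sum_i\alpha_i=2\lambda\|f_{T,\lambda}\|_H^2+\mathcal R_{L,T}(g).\tag{5}$$

Improving on [2], Theorem 3.1 of [1] shows that $\mathcal R_{L,P,H}$ is an asymptotic lower bound for $\#SV/n$ if $k$ is continuous, $P_X$ has no atoms, $\lambda_n\to0$ and $n\lambda_n^2/\log n\to\infty$. Theorem 3.5 of [1] shows that $\#SV/n\to\mathcal R_{L,P,H}$ in probability under the following assumptions:

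- $k$ is analytic and $\lambda_n\to0$ sufficiently slowly;
- $P_X$ has a density;
- $(H,P)$ is *non-trivial*, meaning $\mathcal R_{L,P,H}<\inf_{b\in\mathbb R}\mathcal R_{L,P}(b)$;
- $P(1|x)\notin\{0,1/2,1\}$ with positive probability.

Analyticity also underlies the asymptotic $\nu$-property in [4] and the extension of [1] to other losses in [5]. Regression is treated in [6]. In the opposite direction, all samples become support vectors in sufficiently overparameterized models [7, 8]. There the feature space changes with $n$, whereas here the kernel, the dimension and the distribution are fixed.

To measure smoothness, let $\mu_1\ge1$, let $\mu_j/j$ be non-decreasing, and put $M_0:=1$ and $M_j:=\mu_1\cdots\mu_j$. We call such an $M$ a *weight sequence*. The class $\mathcal K(M)$ consists of the $C^\infty$ kernels $k$ on some open ball $U\supset X$ for which there is an $A\ge1$ with
$$|\partial_x^{\mathbf i}\partial_{x'}^{\mathbf j}k(x,x')|\le A^{|\mathbf i|+|\mathbf j|+2}M_{|\mathbf i|}M_{|\mathbf j|}$$
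for all $x,x'\in U$ and all multi-indices $\mathbf i,\mathbf j$. The choice $\mu_j=j$ gives the analytic kernels, and $\mu_j=j^{\sigma}$ with $\sigma>1$ gives the Gevrey classes. The sequence $M$ is *quasi-analytic* if $\sum_j1/\mu_j=\infty$.

Our proofs use several ideas from elsewhere. Truncated sums of $1/\mu_j$ control the propagation of smallness in the work of Bang [9]; see also the Bang degree in [10]. Flat functions are classically built from convolutions of boxes [11, Sec. 1.3]. Polynomial approximation is used to bound the capacity of large RKHS balls in [12]. Sums of a smooth and a nearly diagonal kernel appear in the study of benign overfitting [13]. Theorem 3.7 rests on the maximum principle behind the theory of ultrametric matrices [14].

## 3 New bounds

For a weight sequence $M$ and a regularization sequence $(\lambda_n)$ define
$$\ell_n:=\log\frac1{\lambda_n},\qquad B_n:=\sum_{\ell_n<j\le n^{1/d}}\frac1{\mu_j}.$$
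For $0<\rho\le1/4$, we say that $P$ has *noise level* $\rho$ if the label differs from $f_P(x)$ with probability $\rho$ at every $x$. Then $\mathcal R_P=\rho$. Let $P_\rho$ be the distribution with noise level $\rho$, uniform inputs on $\{x\in X:|x^{(1)}|\ge1/2\}$, and $f_P(x)=\operatorname{sign}x^{(1)}$. It is regular. Our main result is the following lower bound.

**Theorem 3.1** *Let $M$ be a weight sequence and $(\lambda_n)$ a regularization sequence with $\liminf B_n<\infty$. For all $\rho\in(0,1/4]$ and $\delta>0$ there are a universal kernel $k\in\mathcal K(M)$ and integers $n_1<n_2<\dots$ such that the L1-SVM satisfies*
$$P_\rho^{\,n_s}\Big(T:\#SV(f_{T,\lambda_{n_s}})\ge(1-\delta)n_s\Big)\to1\qquad(s\to\infty).$$

There is no other obstruction.

**Theorem 3.2** *Let $M$ be a weight sequence and $(\lambda_n)$ a regularization sequence with $B_n\to\infty$. For every universal $k\in\mathcal K(M)$ and every regular $P$, the L1-SVM satisfies*
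$$\frac{\#SV(f_{T,\lambda_n})}n\to2\mathcal R_P\quad\text{in probability.}\tag{6}$$

**Corollary 3.3** *For a weight sequence $M$ and a regularization sequence $(\lambda_n)$, the law (6) holds for all universal $k\in\mathcal K(M)$ and all regular $P$ if and only if $B_n\to\infty$.*

The kernel in Theorem 3.1 depends on $(\lambda_n)$. Necessity is thus a statement about the class, and we do not claim it for an individual kernel such as the Gaussian.

**Example 3.4** For analytic kernels the criterion reads $\log(1/\lambda_n)=o(n^{1/d})$. In particular, (6) holds for every universal analytic kernel, every regular $P$ and every polynomial rate, far beyond the range $n\lambda_n^2/\log n\to\infty$. For $\mu_j=j\log(e+j)$ the criterion reads $\log(1/\lambda_n)=n^{o(1)}$. For a Gevrey class it is never satisfied.

**Example 3.5** No regularization sequence, however slow, works for all quasi-analytic classes. Given $(\lambda_n)$, take $n_1\ge3$ and put $\mu_j:=j$ for $j\le\ell_{n_1}$. Put $\mu_j:=j\log n_s$ for $\ell_{n_s}<j\le\ell_{n_{s+1}}$, where $n_{s+1}>n_s$ is so large that this block contributes at least 1 to $\sum1/\mu_j$. Then $M$ is quasi-analytic and $B_{n_s}\le2$.

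**Remark 3.6** If $n\lambda_n^2/\log n\to\infty$ as well, Theorem 3.2 extends to non-universal $k\in\mathcal K(M)$, with limit $\mathcal R_{L,P,H}$, whenever $P_X$ has a density and $(H,P)$ is non-trivial. For quasi-analytic $M$, both conditions on $(\lambda_n)$ hold for all sufficiently slow sequences. Hence [1, Thm. 3.5] is valid in every quasi-analytic class, and its assumption on the noise is unnecessary.

Outside the quasi-analytic classes a single kernel destroys sparseness for all sample sizes and all regularization parameters.

**Theorem 3.7** *Let $M$ be a weight sequence that is not quasi-analytic, and let $\delta>0$. There are a universal $k\in\mathcal K(M)$ and a compact set $C\subset X$ with $\operatorname{vol}(X\setminus C)\le\delta$ such that the following holds. If the inputs of $T$ are distinct points of $C$ and both labels occur, then $\#SV(f_{T,\lambda})=n$ for every $\lambda>0$, for both the L1-SVM and the L2-SVM.*

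**Remark 3.8** For small $\delta$ the set $C$ carries regular distributions with arbitrarily small Bayes risk. Together with Remark 3.6, this shows that "analytic" can be replaced by "in $\mathcal K(M)$" in [1, Thm. 3.5] exactly when $M$ is quasi-analytic.

Two assumptions remain, non-triviality and the density. It is stated without proof in [1] that the absence of atoms cannot replace the density when $d>1$. Our last result shows that neither assumption can be dropped, even for universal kernels that extend to entire functions.

**Theorem 3.9** *Let $\rho\in(0,1/4]$, and let $P$ have noise level $\rho$ and be of one of the following forms:*

1. *$P_X$ is uniform on $X$ and $f_P\equiv1$;*
2. *$d\ge2$, $P_X$ is uniform on the two segments $\{(\pm\frac12,t,0,\dots,0):|t|\le\frac12\}$, and $f_P(x)=\operatorname{sign}x^{(1)}$.*

*Then there are an entire universal kernel and integers $n_1<n_2<\dots$ such that the L1-SVM satisfies $\#SV(f_{T,\lambda_{n_s}})/n_s\to1$ in probability for every regularization sequence with $\lambda_n\ge1/n$. In the first case the kernel is translation invariant.*

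## 4 Proofs

The lower bounds use a feature $\varphi$ that matches $f_P$ very precisely, together with a nearly diagonal kernel of very small weight. The feature places the correctly labelled samples at the margin. The diagonal part then forces the dual weight to spread over almost all of them.

Let $P$ have noise level $\rho\le1/4$. We write $(\varphi\otimes\varphi)(x,x'):=\varphi(x)\varphi(x')$ and
$$I:=\{i:y_i\ne f_P(x_i)\},\qquad\langle\beta,h\rangle:=\frac1n\sum_i\beta_ih(x_i).$$
Let $\beta^0_i:=y_i$ for $i\in I$ and $\beta_i^0:=y_i\rho/(1-\rho)$ for $i\notin I$. Note that $\mathbb E(\beta_i^0\,|\,x_i)=0$.

**Lemma 4.1** *Let $k=k_0+a\,\varphi\otimes\varphi+\varepsilon D+k'$, where $k_0,D,k'$ are kernels and $a,\varepsilon>0$. Put $\zeta:=\varepsilon/(4\lambda n)$ and let $0<\gamma\le\rho/7$. Suppose that $T$ satisfies:*

*(a) $|I|\ge(\rho-\gamma)n$, $D(x_i,x_i)=1$ for all $i$, and $\sum_{i\ne j}|D(x_i,x_j)|\le\gamma n$;*

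*(b) $\zeta\le\gamma$, $\max_i|\varphi(x_i)-f_P(x_i)|\le\gamma\zeta$, and $\|k'\|_\infty\le\gamma\varepsilon/n$;*

*(c) there is a $\beta^*$ that equals $\beta^0$ on $I$, has $\|\beta^*-\beta^0\|_\infty\le\gamma/2$, and satisfies $\langle\beta^*,h\rangle=0$ for $h=1$ and all $h$ in the RKHS of $k_0$. Moreover, either $\langle\beta^*,\varphi\rangle=2\lambda/a$ or $\varphi\equiv1$.*

*Then*
$$\frac{\#SV(f_{T,\lambda})}n\ge\sigma(\gamma):=\rho-2\gamma+\frac{(\rho-3\gamma)^2}{\rho^2/(1-\rho)+7\gamma},$$
*and $\sigma(\gamma)\to1$ as $\gamma\to0$.*

***Proof:*** Since $\rho\le\rho/(1-\rho)\le1/3$, the vector $\beta^*$ is feasible, and
$$\frac1n\sum_{i\notin I}(\beta_i^*)^2\le\Big(1-\frac{|I|}n\Big)\Big(\frac\rho{1-\rho}+\frac\gamma2\Big)^2\le\frac{\rho^2}{1-\rho}+\gamma .$$
Put $\Phi(\beta):=\frac a{4\lambda}\langle\beta,\varphi\rangle^2-\langle\beta,\varphi\rangle$. In both cases of (c), $\beta^*$ minimizes $\Phi$ over the feasible vectors, and $\Phi(\beta^*)\le0$.

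For feasible $\beta$ we have $\frac1n\sum_iy_i\beta_i=\langle\beta,f_P\rangle+\frac2n\sum_{i\in I}|\beta_i|$. Hence
$$W(\beta)=\frac1{4\lambda n^2}\sum_{i,j}\beta_i\beta_jk_0(x_i,x_j)+\Phi(\beta)-\frac2n\sum_{i\in I}|\beta_i|+\frac\zeta n\sum_i\beta_i^2+e(\beta).$$
The error $e(\beta)$ comes from the off-diagonal part of $D$, from $k'$, and from $\varphi-f_P$. Each contributes at most $\gamma\zeta$ in absolute value. The $k_0$-term is non-negative and vanishes at $\beta^*$.

Now let $\beta$ minimize $W$. From $W(\beta)\le W(\beta^*)$, $1-\beta_i^2\le2(1-|\beta_i|)$ and $\zeta\le1/2$ we get
$$\big(\Phi(\beta)-\Phi(\beta^*)\big)+\frac1n\sum_{i\in I}(1-|\beta_i|)+\frac\zeta n\sum_{i\notin I}\beta_i^2\le\zeta\Big(\frac{\rho^2}{1-\rho}+7\gamma\Big)\le\gamma.\tag{7}$$
All three terms on the left are non-negative. The second shows that $I$ contains at least $(\rho-2\gamma)n$ support vectors. The first is at least $-\langle\beta,\varphi\rangle$, so
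$$\frac1n\sum_{i\notin I}|\beta_i|=\langle\beta,f_P\rangle+\frac1n\sum_{i\in I}|\beta_i|\ge\langle\beta,\varphi\rangle-\gamma+\frac{|I|}n-\frac1n\sum_{i\in I}(1-|\beta_i|)\ge\rho-3\gamma .$$
By the Cauchy–Schwarz inequality, the number of support vectors outside $I$ is at least $(\sum_{i\notin I}|\beta_i|)^2/\sum_{i\notin I}\beta_i^2$. The third term of (7) bounds the denominator. ∎

The next lemma supplies the vector in (c).

**Lemma 4.2** *Let $V$ be a finite-dimensional space of continuous functions. With probability tending to 1 there is a $\beta'$ that equals $\beta^0$ on $I$ and annihilates $V$, and it can be chosen so that $\|\beta'-\beta^0\|_\infty\to0$ in probability.*

*Suppose further that no element of $V$ equals $f_P$ almost surely, and that $\varphi_n\to f_P$ uniformly on the support of $P_X$. Then we can also arrange $\langle\beta',\varphi_n\rangle=0$. In addition, there is a constant $C_V$ such that, with probability tending to 1, some $\beta''$ vanishes on $I$, annihilates $V$, and satisfies $\langle\beta'',\varphi_n\rangle=1$ and $\|\beta''\|_\infty\le C_V$. If $f_P\perp V$ in $L_2(P_X)$, one can take $C_V=2$.*

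***Proof:*** Let $h_1,\dots,h_r$ be a basis of $V$ modulo $P_X$-null functions. For the second part add $h_0:=\varphi_n$. For a coefficient vector $c$ put $v(c)_i:=\mathbf 1_{i\notin I}\sum_lc_lh_l(x_i)$, and define the matrix $\Gamma_n$ by $\Gamma_nc=(\langle v(c),h_l\rangle)_l$.

By the law of large numbers, $\Gamma_n$ tends in probability to $1-\rho$ times the $L_2(P_X)$ Gram matrix of the $h_l$, with $f_P$ in place of $h_0$. This limit is invertible. Likewise $\xi_n:=(\langle\beta^0,h_l\rangle)_l\to0$. Take $\beta':=\beta^0-v(\Gamma_n^{-1}\xi_n)$ and $\beta'':=v(\Gamma_n^{-1}e_0)$, where $e_0$ is the unit vector of index 0. If $f_P\perp V$, then $\Gamma_n^{-1}e_0\to e_0/(1-\rho)$. ∎

Boundedness of $B_n$ enters only through the following construction.

**Lemma 4.3** *Suppose $B_n\le B$. Put $c:=4(B+5)$, $J:=\lfloor n^{1/d}\rfloor$ and $w_n:=M_J/\mu_J^J$. There is a trigonometric polynomial $\phi_n$ with*
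$$\|\phi_n^{(j)}\|_\infty\le3\lambda_n^{-1/4}(16c)^jM_j\quad(j\ge0),\qquad|\phi_n(t)-\operatorname{sign}t|\le e^{-2J}w_n^2\quad(\tfrac12\le|t|\le1).$$

***Proof:*** Let $q:=\min\{\lfloor\ell_n/4\rfloor,J\}$ and $t_j:=1/(c\max\{\mu_j,q\})$ for $1\le j\le J$. Since $\mu_j\ge j$, the ranges $j\le q$, $q<j\le\ell_n$ and $j>\ell_n$ contribute at most $1$, $4$ and $B$ to $c\sum_{j\le J}t_j$. Thus $\sum_{j\le J}t_j\le1/4$. Moreover,
$$(t_1\cdots t_j)^{-1}\le c^jM_j\prod_{i\le q}\frac qi\le e^qc^jM_j\qquad(j\le J).\tag{8}$$

Let $\psi$ be obtained from $\operatorname{sign}(\sin t)$ by convolving twice with the uniform density on $[-t_j,t_j]$, for each $j\le J$. Then $\psi(t)=\operatorname{sign}t$ for $1/2\le|t|\le1$. The derivative of the $j$-th density is a measure of total variation $1/t_j$, so (8) bounds $\|\psi^{(j)}\|_\infty$ for $j\le J$. The Fourier coefficients satisfy
$$|\hat\psi(\nu)|\le|\nu|^{-2J-1}(t_1\cdots t_J)^{-2}\qquad(\nu\neq0).$$

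Put $\Omega:=\lceil e^2c\mu_J\rceil$ and let $\phi_n$ be the de la Vallée Poussin mean of $\psi$ of order $\Omega$ (see [15]). This operation has norm at most 3 on bounded functions. It multiplies $\hat\psi(\nu)$ by a number in $[0,1]$ that is 1 for $|\nu|\le\Omega$ and 0 for $|\nu|\ge2\Omega$. Using $q\le J$,
$$\|\phi_n-\psi\|_\infty\le\sum_{|\nu|>\Omega}|\hat\psi(\nu)|\le\big(e^Jc^JM_J\Omega^{-J}\big)^2\le e^{-2J}w_n^2 .$$
For $j\le J$ the derivative bound follows from (8) and $e^q\le\lambda_n^{-1/4}$. For $j>J$, Bernstein's inequality gives $\|\phi_n^{(j)}\|_\infty\le(2\Omega)^{j-J}\|\phi_n^{(J)}\|_\infty$. We conclude using $2\Omega\le16c\mu_J$ and $\mu_J^{j-J}M_J\le M_j$. ∎

Our nearly diagonal kernels are built from the normalized Fejér kernel:
$$F_m(t):=\Big(\frac{\sin(mt/2)}{m\sin(t/2)}\Big)^2,\qquad D_m(x,x'):=\prod_{l=1}^dF_m\big(x^{(l)}-x'^{(l)}\big).$$
We have $0\le F_m\le F_m(0)=1$ and $\int_{-\pi}^\pi F_m=2\pi/m$. The Fourier coefficients of $F_m$ are positive for $|\nu|<m$, vanish otherwise, and sum to 1. So the RKHS of $D_m$ consists of the trigonometric polynomials of degree less than $m$ in each variable, and every derivative of $D_m$ of order $j$ is bounded by $m^j$. We also use that the RKHS of a sum of kernels contains the RKHS of each summand.

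***Proof of Theorem 3.1:*** Fix $B$ such that $\mathcal N:=\{n:B_n\le B\}$ is infinite, and fix $\gamma\le\rho/7$ with $\sigma(\gamma)\ge1-\delta$. Let $C_0$ bound the input density, and choose an integer $K$ with $C_0(2\pi/K)^d\le\gamma/2$. For $n\in\mathcal N$, in the notation of Lemma 4.3, put
$$\varphi_n(x):=\phi_n(x^{(1)}),\qquad a_n:=\lambda_n^{3/4},\qquad\varepsilon_n:=\lambda_nw_n^2,\qquad G_n:=a_n\,\varphi_n\otimes\varphi_n+\varepsilon_nD_{KJ}.$$
The sequence $M_j/\mu_J^j$ is smallest at $j=J$. Hence $w_n\le1$ and $w_n(KJ)^j\le K^jM_j$ for all $j$. With $A:=\max\{16c,K\}$ it follows that
$$\|\partial_x^{\mathbf i}\partial_{x'}^{\mathbf j}G_n\|_\infty\le10\lambda_n^{1/4}A^{|\mathbf i|+|\mathbf j|}M_{|\mathbf i|}M_{|\mathbf j|}.\tag{9}$$

The kernel will be $k:=\sum_sG_{n_s}$. Suppose $n_1,\dots,n_{s-1}$ have been chosen, and put $k_0:=\sum_{t<s}G_{n_t}$. We check the hypotheses of Lemma 4.1 for $k_0+G_n$ and $\lambda=\lambda_n$ as $n\to\infty$ in $\mathcal N$.

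(a) Clearly $|I|/n\to\rho$ in probability. For $i\ne j$ we have $\mathbb E(D_{KJ}(x_i,x_j)\,|\,x_i)\le\eta_n:=C_0(2\pi/(KJ))^d$, and $\limsup n\eta_n\le\gamma/2$. The sum over $i\ne j$ has mean at most $n^2\eta_n$ and variance at most $2n^2\eta_n+4n^3\eta_n^2=O(n)$. By Chebyshev's inequality, (a) holds with probability tending to 1.

(b) Here $\zeta=w_n^2/(4n)$. For large $n$ we have $\zeta\le\gamma$ and $e^{-2J}w_n^2\le\gamma\zeta$.

(c) Let $V$ be spanned by the constants and the RKHS of $k_0$. It is a finite-dimensional space of analytic functions, so none of its elements equals $f_P$ almost surely. Since $\lambda_n/a_n\to0$, Lemma 4.2 shows that $\beta^*:=\beta'+(2\lambda_n/a_n)\beta''$ satisfies (c) with probability tending to 1.

Choose $n_s\in\mathcal N$ larger than its predecessors and so large that these conditions hold with probability at least $1-1/s$, and that
$$10\lambda_{n_s}^{1/4}\le2^{-s}\min\Big\{1,\ \min_{t<s}\frac{\gamma\varepsilon_{n_t}}{n_t}\Big\}.$$
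By (9), $k\in\mathcal K(M)$. Its RKHS contains all trigonometric polynomials, so $k$ is universal on $X$. For each $s$, the tail $k':=\sum_{t>s}G_{n_t}$ satisfies $\|k'\|_\infty\le\gamma\varepsilon_{n_s}/n_s$. Lemma 4.1 therefore applies to $k$ at sample size $n_s$ with probability at least $1-1/s$. ∎

For the converse we need a form of Bang's lemma [9, 10]. We include its short proof.

**Lemma 4.4** *Let $u\in C^\infty[0,l]$ satisfy $|u^{(j)}|\le A^jM_j$ for all $j\ge1$. Let $0\le q<p$ be integers with $\sum_{q<j\le p}1/\mu_j\ge eAl$. If $|u^{(j)}(0)|\le e^{j-p}A^jM_j$ for $0\le j<p$, then $|u(l)|\le e^{-q}$.*

***Proof:*** Say that $t$ has order $r$ if $|u^{(j)}(t)|\le e^{j-r}A^jM_j$ for $0\le j\le r$. Thus 0 has order $p$. Let $t$ have order $r\ge1$, and let $0\le s\le1/(eA\mu_r)$ with $t+s\le l$. For $j<r$, Taylor's formula with the remainder expressed through $u^{(r)}$ gives
$$|u^{(j)}(t+s)|\le\sum_{i=0}^{r-j}e^{j+i-r}A^{j+i}M_{j+i}\frac{s^i}{i!}\le e^{j-r}A^jM_j\exp(eA\mu_rs).$$
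So $t+s$ has order $r-1$. Taking such steps for $r=p,\dots,q+1$, with total length $l$, shows that $l$ has order $q$. ∎

We also use two classical bounds for a polynomial $\pi$ of degree at most $r$.

- If $Q\subset\mathbb R^d$ is a cube and $S\subset Q$ has $\operatorname{vol}S\ge\theta\operatorname{vol}Q$, then $\sup_Q|\pi|\le(4d/\theta)^r\sup_S|\pi|$ (see [16]).
- If $\pi$ is univariate and bounded by 1 on $[-1,1]$, then it is bounded by $(1+\sqrt2)^r$ on the complex unit disc (see [15]). Hence its coefficients are at most $3^r$ in modulus.

***Proof of Theorem 3.2:*** Write $g:=f_{T,\lambda_n}+b_{T,\lambda_n}$, extended to $U$ by (2). Comparison with the zero function in (1) gives $\|f_{T,\lambda_n}\|_H\le\lambda_n^{-1/2}$. Every $f$ in the RKHS satisfies $|\partial^{\mathbf i}f(x)|^2\le\|f\|_H^2\,\partial_x^{\mathbf i}\partial_{x'}^{\mathbf i}k(x,x)$ by [3, Cor. 4.36]. After enlarging $A$ by the factor $\sqrt d$, we therefore have
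$$|\partial_v^jg|\le RA^jM_j\ \text{ on }U,\qquad R:=A\lambda_n^{-1/2},\tag{10}$$
for all unit vectors $v$ and all $j\ge1$.

*Step 1: approximation.* The terms of $B_n$ with $\mu_j>2n^{1/d}/B_n$ sum to at most $B_n/2$. Let $j^*$ be the last index with $\mu_j\le2n^{1/d}/B_n$, and put $p:=\lfloor j^*/2\rfloor$ and $r:=2p$. Since $\sum_{p<j\le j^*}1/\mu_j\le1$, we obtain
$$\sum_{\ell_n<j\le p}\frac1{\mu_j}\to\infty,\qquad\mu_r=o(n^{1/d}).\tag{11}$$

Fix $\delta>0$. Choose $\theta\in(0,1)$ such that $P_X(S)\ge\delta/2$ implies $\operatorname{vol}S\ge4^d\theta$. Fix a positive $\tau\le\theta^2/(576\,e\,d^3)$ smaller than the distance from $X$ to the complement of $U$. Cover $X$ by the grid cubes of side
$$h:=\frac{\tau r}{\sqrt d\,A\mu_r}$$
that meet it. They have diameter at most $\tau$, so they lie in $U\cap[-2,2]^d$. Let $\Pi_n$ be the space of functions that are polynomials of degree less than $r$ on each cube. By (11), $\dim\Pi_n\le(4r/h)^d=o(n)$.

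Let $\Delta_n$ be the largest deviation between empirical and true probability over the sets
$$\{(x,y):y\pi(x)<t\}\quad\text{and}\quad\{(x,y):|\pi(x)|\le t\},\qquad\pi\in\Pi_n,\ t\in\mathbb R .$$
These classes have VC dimension $O(\dim\Pi_n)=o(n)$. Hence $\Delta_n\to0$ in probability (see [17, Ch. 12, 13]).

Let $\pi\in\Pi_n$ consist of the Taylor polynomials of $g$ at the centres of the cubes. Put $N_j:=M_j/j!$. Since $\mu_j/j$ is non-decreasing,
$$N_r\le N_j(\mu_r/r)^{r-j}\qquad(0\le j\le r).\tag{12}$$
For large $n$ we have $r>2\ell_n$, and so (10) and (12) give
$$\sup_X|g-\pi|\le E:=R(\tau r/\mu_r)^rN_r\le R\tau^r\le A\lambda_n^{3/2}.$$

*Step 2: the total dual weight.* Let $\bar\pi$ be $\pi$ clipped to $[-1,1]$. Then $L(y\pi)\ge L(y\bar\pi)=\int_{-1}^1\mathbf 1_{\{y\pi<t\}}\,dt$, and therefore
$$\mathcal R_{L,T}(g)\ge\mathcal R_{L,P}(\bar\pi)-2\Delta_n-E\ge2\mathcal R_P-2\Delta_n-E .$$
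On the other hand, for each fixed $f_0\in H$ the minimum of (1) is at most $\lambda_n\|f_0\|_H^2+\mathcal R_{L,T}(f_0)$. This tends to $\mathcal R_{L,P}(f_0)$, which by universality can be made arbitrarily close to $2\mathcal R_P$. Using (5), we conclude that in probability
$$\mathcal R_{L,T}(g)\to2\mathcal R_P,\qquad\lambda_n\|f_{T,\lambda_n}\|_H^2\to0,\qquad\sum_i\alpha_i\to2\mathcal R_P.\tag{13}$$

*Step 3: the samples on the margin.* Suppose that $\Delta_n\le\delta/2$ and that $g(x_i)=1$ for at least $\delta n$ indices. Then $S:=\{x\in X:|\pi(x)-1|\le E\}$ has $P_X(S)\ge\delta/2$. So $S$ fills at least a fraction $\theta$ of some cube $Q$, and $|\pi-1|\le(4d/\theta)^rE$ on $Q$.

Let $z$ be the centre of $Q$ and $v$ a unit vector. Apply the coefficient bound to $\pi-1$ on the segment $\{z+tv:|t|\le h/2\}$. For $0\le j<p$, this and (12) yield
$$\frac{|\partial_v^j(g-1)(z)|}{RA^jM_j}\le\Big(\frac{12d}\theta\Big)^r\Big(\frac2{Ah}\Big)^j\Big(\frac{\tau r}{\mu_r}\Big)^r\frac{N_r}{N_j}\le\Big(\frac{24d^{3/2}}\theta\Big)^{r}\tau^{r-j}\le e^{-p}.$$
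Every point of $X$ is joined to $z$ by a segment in $U$ of length at most 3. By (10) and (11), Lemma 4.4 applies for large $n$ to $(g-1)/R$ on this segment, with $q=\lfloor\ell_n\rfloor$. Hence
$$\sup_X|g-1|\le Re^{-q}\le eA\sqrt{\lambda_n},$$
and so $\mathcal R_{L,T}(g)\ge\mathcal R_{L,T}(1)-eA\sqrt{\lambda_n}$.

But $\mathcal R_{L,T}(1)\to2P(y=-1)$, which exceeds $2\mathcal R_P$ because $P$ is regular. By (13), the event we supposed has probability tending to 0. The same argument applies to the value $-1$. As $\delta$ was arbitrary, $\frac1n\#\{i:|g(x_i)|=1\}\to0$ in probability. Finally, (4) gives
$$\sum_i\alpha_i\le\frac{\#SV(f_{T,\lambda_n})}n\le\sum_i\alpha_i+\frac{\#\{i:|g(x_i)|=1\}}n,$$
and (6) follows from (13). ∎

***Proof of Remark 3.6:*** If $n\lambda_n^2/\log n\to\infty$, then $\mathcal R_{L,T}(g)\to\mathcal R_{L,P,H}$ in probability by [1, Eq. (9)]. Comparison with fixed elements of $H+\mathbb R$ gives (13) with $\mathcal R_{L,P,H}$ in place of $2\mathcal R_P$. Steps 1 and 3 are unchanged, since non-triviality gives $\mathcal R_{L,P}(\pm1)>\mathcal R_{L,P,H}$. ∎

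***Proof of Theorem 3.7:*** Put $t_j:=\min\{t,1/\mu_j\}$ for $t>0$. Then $\sum_jt_j\to0$ as $t\to0$, and $t_j=1/\mu_j$ for all large $j$. Convolve indicators of intervals with the uniform densities on all the $[-t_j,t_j]$ (see [11, Thm. 1.3.5]), and take tensor products. For every closed box and every neighbourhood of it, this gives a *bump* $\varphi$ with values in $[0,1]$ that is 1 on the box and 0 outside the neighbourhood. Since $M_iM_j\le M_{i+j}$, it satisfies $\|\partial^{\mathbf i}\varphi\|_\infty\le C_\varphi M_{|\mathbf i|}$.

For each level $s\ge1$ choose finitely many disjoint closed cubes of diameter at most $2^{-s}$. Each is to lie in a cube of the previous level, its parent, or in $X$ if $s=1$. We arrange that at most volume $2^{-s}\delta$ is lost at level $s$. Let $C$ be the set of points covered at every level.

For each cube $Q$ take a bump $\varphi_Q$ that is 1 on $Q$ and 0 on the other cubes of its level. For each closed rational box disjoint from $C$, take a sequence of bumps that vanish on $C$ and converge pointwise to its indicator. Enumerate the latter bumps as $\psi_1,\psi_2,\dots$. For sufficiently small positive weights,
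$$k:=\sum_Q\varepsilon_Q\,\varphi_Q\otimes\varphi_Q+\sum_l\varepsilon_l\,\psi_l\otimes\psi_l$$
belongs to $\mathcal K(M)$. A signed measure on $X$ that annihilates all $\psi_l$ is carried by $C$. If it also annihilates all $\varphi_Q$, it is zero. So $k$ is universal.

Both machines satisfy (2) with $\alpha_i\ge0$ and $\sum_iy_i\alpha_i=0$. With $b:=b_{T,\lambda}$ and $g:=f_{T,\lambda}+b$, both also satisfy $y_ig(x_i)\le1$ if $\alpha_i>0$, and $y_ig(x_i)\ge1$ if $\alpha_i=0$. Since both labels occur, $\alpha\ne0$. Put
$$\nu(Q):=\sum_{x_i\in Q}y_i\alpha_i,\qquad g_Q:=b+\frac1{2\lambda}\sum_{Q'}\varepsilon_{Q'}\nu(Q'),$$
where $Q'$ runs over $Q$ and its ancestors. For $x\in C$, the value $g(x)$ is the limit of $g_Q$ along the cubes containing $x$.

If $\nu(Q)>0$, then some child of $Q$ has positive $\nu$. Continuing in this way leads to a sample with $y_i\alpha_i>0$, and $g_Q$ increases strictly along the path. Thus
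$$\nu(Q)>0\ \Rightarrow\ g_Q<g(x_i)\le1.\tag{14}$$
Consider the first level on which $\nu$ is not identically zero. It contains a cube with $\nu(Q)>0$, and for this cube $b<g_Q<1$. If $\nu(Q)\le0$, then $g_Q$ is at most the value at its parent, or at most $b$ on level 1. Together with (14), induction on the level gives $g_Q<1$ for all $Q$. By symmetry, $g_Q>-1$ for all $Q$.

Now suppose $\alpha_i=0$. Then $\nu$ vanishes on all sufficiently small cubes containing $x_i$, so $g(x_i)=g_Q\in(-1,1)$ for such a cube. This contradicts $y_ig(x_i)\ge1$. ∎

***Proof of Theorem 3.9:*** In the first case put $\varphi:=1$, $\tilde D_n:=D_{n^2}$ and $\psi_s:=0$. In the second case put
$$\varphi(x):=2x^{(1)},\qquad\tilde D_n(x,x'):=F_{n^2}\big(x^{(2)}-x'^{(2)}\big),\qquad\psi_s:=p_s-\Big(\int p_sf_P\,dP_X\Big)\varphi,$$
where $p_1,p_2,\dots$ are the monomials. In both cases $\varphi=f_P$ on the support of $P_X$, and $\mathbb E\sum_{i\ne j}\tilde D_n(x_i,x_j)$ is bounded in $n$. In the second case $f_P$ is orthogonal in $L_2(P_X)$ to every $\psi_s$ and to every function of $x^{(2)}$. We take
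$$k:=\varphi\otimes\varphi+\sum_{s\ge1}\big(\varepsilon_s'\,\psi_s\otimes\psi_s+\varepsilon_s\tilde D_{n_s}\big),$$
choosing $\varepsilon_1',n_1,\varepsilon_1,\varepsilon_2',n_2,\varepsilon_2,\dots$ in this order.

At stage $s$ put $\gamma_s:=\rho/(7s)$. Let $k_0$ be the sum of the terms preceding $\varepsilon_s\tilde D_{n_s}$, other than $\varphi\otimes\varphi$, and let $V$ be spanned by its RKHS and the constants. By Markov's inequality and Lemma 4.2 we can choose $n_s$, larger than its predecessors, such that the following hold with probability at least $1-1/s$:

- condition (a) of Lemma 4.1 is satisfied with $\gamma_s$;
- $\|\beta'-\beta^0\|_\infty\le\gamma_s/4$;
- in the second case, $\|\beta''\|_\infty\le2$.

The positive weights are chosen so that $\varepsilon_s\le\gamma_s$ and so that each of the two summands of stage $s$ obeys two bounds. It is at most $2^{-s}$ in modulus on the complex ball of radius $s$, and at most $2^{-s-1}\gamma_t\varepsilon_t/n_t$ on $X\times X$ for every $t<s$. Then $k$ is entire. Its RKHS contains all trigonometric polynomials in the first case and all polynomials in the second, so it is universal.

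Let $\lambda=\lambda_{n_s}\ge1/n_s$ and $\gamma:=\max\{\gamma_s,16\lambda\}$. Then $\zeta\le\varepsilon_s\le\gamma$, and $\gamma\le\rho/7$ for large $s$. On the event above, Lemma 4.1 applies with $a=1$, taking $\beta^*:=\beta'$ in the first case and $\beta^*:=\beta'+2\lambda\beta''$ in the second. Since $\gamma\to0$ as $s\to\infty$, the fraction of support vectors tends to 1 in probability. ∎
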